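# The role of trajectory smoothness in the dense-grid limit of the g-formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization bias is usually expected to disappear when trajectories are measured often enough. Sun and Crawford (2023) proved this for the g-formula in a linear treatment–outcome system driven by white noise, whose paths are nowhere differentiable. We ask whether it remains true for smoother paths. We keep their drift and estimand, and drive the outcome and the treatment by independent noises of smoothness orders $a$ and $b$. There is no unmeasured confounding, and the g-formula uses the exact conditional laws given the whole observed history. We prove that it is asymptotically unbiased for every drift matrix if and only if $a=0$ or $a=b$. Otherwise it can converge to a wrong limit, which we compute, or diverge exponentially in the number of measurements. The limit can have the wrong sign in a fully randomized experiment, and divergence can occur under the sharp null. Comparing the estimand with its half-grid version detects divergence but cannot detect a wrong limit.

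## 1 Introduction

The g-formula (Robins, 1986; Gill and Robins, 2001) identifies the effect of a treatment that changes at finitely many times. For a continuously evolving treatment it is applied on a grid, where its assumptions generally fail. Zhang, Joffe and Small (2011) showed that sequential randomization in continuous time need not survive sampling, and Adams, Saria and Rosenblum (2020) documented large biases on coarse grids. The natural remedy is a finer grid. Limits along refining grids also underlie the continuous-time identification theory of Ying (2022).

Sun and Crawford (2023) split the error of a discretized functional into a part that vanishes under refinement and an *asymptotic bias*. They assume that the limit exists, and name unmeasured confounding and improper adjustment as sources of asymptotic bias. They prove that the g-formula has none for a bivariate Ornstein–Uhlenbeck data-generating process (DGP), and leave non-Markovian DGPs open. In their model both variables are as rough as Brownian motion. A variable such as body mass index is plausibly smoother than that, and smoother than an exposure such as physical activity.

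Smoothness is known to matter in other sampling problems. Following Sims (1971), Hansen and Sargent (1991) and Marcet (1991) showed that sampled innovations can badly misrepresent continuous-time shocks, especially for differentiable series. Replacing an unobserved derivative by a difference quotient biases parameter estimates (Pokern, Stuart and Wiberg, 2009). Åström, Hagander and Sternby (1984) found that fast sampling of a control system can create unstable zeros. Limits of sampled moving-average representations were obtained by Wahlberg (1988), Brockwell, Ferrazzano and Klüppelberg (2013) and, for vector processes, Kevei (2018). Kevei's leading term is singular when the components differ in smoothness, which is the case needed here. We borrow the ideas of mixed innovations and sampling zeros from this literature, which does not treat the g-formula.

In this paper we determine how the dense-grid limit of the g-formula depends on the smoothness of the two noises. We reduce the question to one polynomial, whose zeros govern convergence, and one rotation of the plane, which gives the limit. We then use total positivity of B-splines to analyze both for all smoothness orders. Finally, we describe the consequences for sensitivity analysis.

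## 2 Review of the g-formula on a grid

Let $Y(t)$ be the outcome and $W(t)$ the treatment on $[0,T]$, and write $X=(Y,W)^\top$. Put $h=T/J$, $t_k=kh$ and $X_k=X(t_k)$. Bars denote histories. For a deterministic plan $w^*$, the g-formula is

$$
\theta_J(w^*)=\int \mathbb E[Y_J\mid \bar Y_{J-1}=\bar y_{J-1},\bar W_{J-1}=\bar w^*_{J-1}]\prod_{k=0}^{J-1}\Pr(Y_k\in dy_k\mid \bar Y_{k-1}=\bar y_{k-1},\bar W_{k-1}=\bar w^*_{k-1}). \tag{1}
$$

This is a population quantity, with no sampling error and no working model. We compare two plans $w^*$ and $w^\circ$. In the DGPs below, $\theta_J(w^*)-\theta_J(w^\circ)$ is a linear functional $\tau_J(w)$ of the *contrast* $w=w^*-w^\circ$. Its target is $\tau(w)=\mathbb E[Y^{w^*}(T)]-\mathbb E[Y^{w^\circ}(T)]$.

## 3 Linear DGPs with smooth trajectories

### 3.1 Setting and notation

Let $\beta$ be a real $2\times2$ matrix, and let $\sigma_1,\sigma_2>0$. Let $\alpha_1,\alpha_2$ be monic real polynomials of degrees $a,b\ge0$. With $\partial=d/dt$, consider

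$$
\dot X=-\beta X+\begin{pmatrix}N^1\\N^2\end{pmatrix},\qquad \alpha_i(\partial)N^i=\sigma_i\dot B^i,\quad i=1,2. \tag{2}
$$

Here $B$ is a standard planar Brownian motion, independent of the integrable baseline $X_0$. The noises start at rest, that is, with zero initial conditions. Degree zero gives white noise, degree one gives Ornstein–Uhlenbeck noise, and each further degree adds a derivative. The case $a=b=0$ is the model of Sun and Crawford with independent noises.

The potential outcome $Y^{w^*}$ solves the equation for $Y$ with $W$ replaced by $w^*$. For all $a$ and $b$,

$$
\tau(w)=-\beta_{12}\int_0^Te^{-\beta_{11}(T-t)}w(t)\,dt .
$$

There is no unmeasured confounding, since $N^1$ and $N^2$ are independent and $N^1$ reaches the treatment only through $Y$. Given $X_0$, the samples have a nonsingular Gaussian law. In (1) we use the resulting continuous versions of the conditional laws.

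**Assumption 1 (Admissible contrast).** $w\in C^{b+1}[0,T]$. If $b\ge1$, then $w(0)=\dots=w^{(b)}(0)=0$.

Thus, when the treatment is differentiable, the two plans must separate smoothly. We call the g-formula:

- *asymptotically unbiased* if $\tau_J(w)\to\tau(w)$ for every admissible $w$;
- *asymptotically biased* if $\tau_J(w)\to\tau_\infty(w)$ for every admissible $w$, and $\tau_\infty-\tau$ is a nonzero linear functional;
- *explosive at rate* $\lambda>1$ if, for every admissible $w$ and every $\epsilon>0$, $|\tau_J(w+\epsilon V)|^{1/J}\to\lambda$ for almost every path $V$ of a $(b+1)$-fold integrated Brownian motion.

In the last case, almost every small admissible perturbation of any contrast produces exponential growth.

### 3.2 Orders and local correlation

The transfer matrix from $\dot B$ to $X$ is

$$
(s+\beta)^{-1}\operatorname{diag}\{\sigma_1/\alpha_1(s),\ \sigma_2/\alpha_2(s)\}. \tag{3}
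$$

As $s\to\infty$, its rows are asymptotic to $\nu_Y\ell_Ys^{-p}$ and $\nu_W\ell_Ws^{-q}$, where $\nu_Y,\nu_W>0$ and $\ell_Y,\ell_W$ are unit row vectors. On short intervals, $Y$ and $W$ therefore resemble $p$-fold and $q$-fold integrals of white noises with correlation $\rho=\ell_Y\ell_W^\top$. Expanding (3) gives the following values.

| Case | $(p,q)$ | $\rho$ |
|---|---|---|
| $a=b$; or $a>b$, $\beta_{12}=0$; or $a<b$, $\beta_{21}=0$ | $(a+1,b+1)$ | $0$ |
| $a=b+1$ | $(b+2,b+1)$ | $-\beta_{12}\sigma_2/(\sigma_1^2+\beta_{12}^2\sigma_2^2)^{1/2}$ |
| $a\ge b+2$, $\beta_{12}\ne0$ | $(b+2,b+1)$ | $-\operatorname{sgn}\beta_{12}$ |
| $b=a+1$ | $(a+1,a+2)$ | $-\beta_{21}\sigma_1/(\sigma_2^2+\beta_{21}^2\sigma_1^2)^{1/2}$ |
| $b\ge a+2$, $\beta_{21}\ne0$ | $(a+1,a+2)$ | $-\operatorname{sgn}\beta_{21}$ |

So $\rho\neq0$ exactly when the variable with the strictly rougher noise affects the other one. With $\bar\rho=\sqrt{1-\rho^2}$, the matrix $\Lambda$ with rows $\ell_Y,\ell_W$ is

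$$
\Lambda=\begin{pmatrix}\bar\rho&\rho\\0&1\end{pmatrix}\ \text{ if }a\ge b,\qquad \Lambda=\begin{pmatrix}1&0\\ \rho&\bar\rho\end{pmatrix}\ \text{ if }a<b .
$$

### 3.3 The sampling polynomial

Let $M_n$ be the cardinal B-spline of order $n$, the density of a sum of $n$ independent uniform variables on $[0,1]$. With $B$ two-sided, define

$$
\xi_k=\Big(\int M_p(k-s)\,\ell_Y\,dB_s,\ \int M_q(k-s)\,\ell_W\,dB_s\Big)^\top,\qquad k\in\mathbb Z .
$$

This sequence is stationary and finitely dependent, and its law depends only on $(p,q,\rho)$. Its innovation covariance is nonsingular, because the two kernels are linearly independent on $[k-1,k]$.

Write its Wold representation as $\xi_k=\sum_jC_j\varepsilon_{k-j}$, with $\operatorname{Cov}(\varepsilon_k)=I$ and $C_0$ lower triangular with positive diagonal. Then $C(z)=\sum_jC_jz^j$ is the unique polynomial spectral factor with this normalization and with $\det C(z)\ne0$ for $|z|<1$ (Hannan, 1970).

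Since $\sum_kM_n(k-s)=1$, we have $C(1)C(1)^\top=\Lambda\Lambda^\top$. Both $\det C(1)$ and $\det\Lambda$ are nonnegative, so there is a unique rotation $U\in SO(2)$ with $C(1)=\Lambda U$. Define

$$
D(z)=C_{22}(z),\qquad u=(u_1,u_2)^\top=\text{the second column of }U .
$$

We call $D$ the *sampling polynomial*. Its degree is at most $q-1$. From the form of $\Lambda$,

$$
u_1=-C_{21}(1)\ \text{ if }a\ge b,\qquad u_1=C_{12}(1)\ \text{ if }a<b. \tag{4}
$$

## 4 Identification bias on dense grids

Theorem 1 shows how $D$ and $u$ govern the g-formula. Proofs are in Appendix A.

**Theorem 1.**

(a) *Suppose $D$ has no zero in $|z|\le1$. For every admissible $w$, the system*

$$
\dot y=-\beta_{11}y-\beta_{12}w+n_1,\qquad \dot w=-\beta_{21}y-\beta_{22}w+n_2,\qquad \alpha_i(\partial)n_i=\sigma_iu_iv, \tag{5}
$$

*with $y(0)=0$ and $n_1,n_2$ starting at rest, has a unique solution $(y,n_1,n_2,v)$ with $v\in L^\infty$, and $\tau_J(w)\to y(T)$. The g-formula is asymptotically unbiased if $u_1=0$ and asymptotically biased otherwise.*

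(b) *Suppose $D$ has a zero in $|z|<1$, and let $z_0$ be one of least modulus. Then the g-formula is explosive at rate $1/|z_0|$.*

A true intervention steers the treatment along its plan and leaves the outcome noise alone, which corresponds to $u=(0,1)^\top$. The g-formula steers in the rotated direction $u$, as though the two independent noises had a common cause. The next theorem says when this happens.

**Theorem 2.**

(i) *If $a=0$ or $\rho=0$, the g-formula is asymptotically unbiased.*

(ii) *If $b=0$ and $\rho\ne0$, it is asymptotically biased. Its limit is $y(T)$, where*

$$
\dot y=-\beta_{11}y-\beta_{12}w+n,\qquad \alpha_1(\partial)n=-\frac{\sqrt3\,\rho}{1+\sqrt3\,\bar\rho}\,\frac{\sigma_1}{\sigma_2}\,(\dot w+\beta_{21}y+\beta_{22}w), \tag{6}
$$

*with zero initial conditions.*

(iii) *If $a,b\ge1$, $|a-b|\ge2$ and $\rho\ne0$, it is explosive. For $b=1$ the rate is $7-3\sqrt2\approx2.76$. For $a=1$ it is the larger root, about $5.29$, of $(\lambda-1)^2=5(2-\sqrt2)(\lambda+1)$.*

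(iv) *If $a,b\ge1$ and $|a-b|=1$, there are numbers $0<\rho_1\le\rho_2<1$ and a finite set $\mathcal E$, depending only on $(a,b)$, with the following property. The g-formula is asymptotically biased for $0<|\rho|<\rho_1$, explosive for $|\rho|>\rho_2$, and one of the two for every $\rho\notin\mathcal E$.*

**Corollary 1.** *Fix $\alpha_1,\alpha_2,\sigma_1,\sigma_2$. The g-formula is asymptotically unbiased for every $\beta$ if and only if $a=0$ or $a=b$.*

The failure occurs even in the settings that seem safest.

**Corollary 2.**

(a) *(Sign reversal under randomization.) Take $\alpha_1(s)=s^2$, $b=0$, $\beta_{11}=\beta_{21}=0$, $\beta_{22}=\sigma_1=\sigma_2=T=1$, and $W_0$ independent of $Y_0$. The treatment path is then independent of all potential outcomes. For $w\equiv1$ we have $\tau=-\beta_{12}$ and*

$$
\tau_\infty=\tau-\frac{\operatorname{sgn}\tau}{2\sqrt3}.
$$

*The limit has the wrong sign whenever $0<|\tau|<1/(2\sqrt3)$.*

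(b) *(Explosion under the sharp null.) If $\beta_{12}=0$, $\beta_{21}\ne0$ and $1\le a\le b-2$, then treatment has no effect on any individual, and the g-formula is explosive.*

For comparison, when $a=b=0$ the g-formula is exact under the sharp null on every grid (Sun and Crawford, 2023, Corollary 1).

**Remark 1 (Source of the bias).** Corollary 2(a) has a simple informal explanation. The plan holds $W$ above its forecast, so each step records a small positive treatment surprise. In the observed population, such a surprise builds up during the step and has already moved $Y$ by its end. The g-formula generates $Y_k$ without it. Later conditional laws attribute the shortfall to the persistent noise $N^1$ and extrapolate it. Refinement shrinks each shortfall, but raises the weight placed on it by a compensating amount.

**Remark 2 (The effect is identified).** For all $a,b$ we have $\mathbb E[X_1\mid X_0]=e^{-\beta h}X_0$. If $X_0$ has a density, dense data therefore determine $\beta$ and $\tau$. The failure belongs to the functional (1).

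**Remark 3 (Stationary start).** Starting the noises at rest is not the cause. Suppose instead that (2) is stable and in its stationary regime, and that contrasts vanish on a run-in period $[0,t_*]$ with $0<t_*<T$. Then Theorems 1 and 2 still hold, with $V$ started at $t_*$ and each rate $\lambda$ replaced by $\lambda^{1-t_*/T}$.

## 5 Consequences for sensitivity analysis

Sun and Crawford propose a heuristic measure $\zeta$ that compares an analysis with its half-grid version. Large values suggest that discretization cannot explain the finding. With unlimited subjects and even $J$, it becomes

$$
\zeta_J=\frac{|\tau_J|}{|\tau_J-\tau_{J/2}|}.
$$

If $|\tau_J|^{1/J}\to\lambda>1$, then $\tau_{J/2}/\tau_J\to0$ and $\zeta_J\to1$. A value that stays near one is thus a warning of explosion.

If $\tau_J\to\tau_\infty\ne0$, then $\zeta_J\to\infty$ whether or not $\tau_\infty=\tau$. In Corollary 2(a), the measure gives arbitrarily strong support to the wrong sign, although discretization is the only source of error.

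## 6 Discussion

Dense measurement, exact conditional laws and the absence of unmeasured confounding do not together guarantee that the g-formula approaches the causal effect. In the DGPs (2), the guarantee requires either a rough outcome or noises of equal smoothness. Relative smoothness is a property of the observable law, so it can be examined before a dense-grid analysis.

The following questions are not settled here.

1. In Theorem 2(iv), we have not determined the behavior on the finite set $\mathcal E$, or whether a single threshold separates bias from explosion.
2. Our grids are equidistant and common to both variables. Measuring the rougher variable much more often than the smoother one may restore consistency.
3. The rotation $U$ is determined by local behavior, which suggests a state-dependent version for nonlinear DGPs. Our proofs rely on linearity.

## Appendix A: Proofs

### Preliminaries

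Throughout, $h$ is small, and constants in $O(\cdot)$ and $\lesssim$ do not depend on $h$ or $k\le J$. A *joint limit* is a limit as $h\to0$ and $k\to\infty$, uniformly over $k\le J$.

We use two standard facts about B-splines, allowing repeated knots.

- **(S1)** A square-integrable spline with integer knots that vanishes on $(-1,\infty)$ is an $L^2$-convergent series of B-splines supported in $(-\infty,-1]$. This follows from local linear independence and $L^2$-stability (DeVore and Lorentz, 1993, Chapter 5).
- **(S2)** B-spline collocation matrices are totally nonnegative, meaning that all their minors are nonnegative (Karlin, 1968; de Boor, 1976). By the Cauchy–Binet formula, so are B-spline Gram matrices.

**State space form.** Let $S$ consist of $X$, of $\partial^iN^1$ for $i<a$, and of $\partial^jN^2$ for $j<b$. It has dimension $d=a+b+2$ and satisfies

$$
dS=FS\,dt+G\,dB,\qquad X=cS,
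$$

where $G$ has rank two and $c$ has rows $c_Y,c_W$. The matrix $c(s-F)^{-1}G$ equals (3). Hence $c_WF^jG=0$ for $j<q-1$ and $c_WF^{q-1}G=\nu_W\ell_W$, and likewise for $Y$.

Any smooth path $X$ vanishing near $0$ is produced by replacing $\dot B$ with a suitable control, and such paths reach every state. So $(F,G)$ is controllable, and $Q=\operatorname{Cov}(S_1\mid S_0)$ is positive definite.

Let $\Phi=e^{Fh}$. Let $e_k$ be the innovation of $X_k$, orthonormalized with $Y_k$ first, and put $K_k=h^{-1/2}\operatorname{Cov}(S_k,e_k)$. The Kalman filter $\hat S_k=\mathbb E[S_k\mid\bar X_k]$ satisfies

$$
\hat S_k=\Phi\hat S_{k-1}+\sqrt h\,K_ke_k,
$$

and $cK_k$ is lower triangular with positive diagonal. Under the law integrated in (1), the first coordinate of $e_k$ has mean zero, and the second is fixed by the planned value of $W_k$. Taking means and subtracting the two plans gives

$$
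m_k=\Phi m_{k-1}+hK_k^{(2)}v_k,\qquad c_Wm_k=w(t_k),\qquad m_0=w(0)c_W^\top,\qquad \tau_J=c_Ym_J. \tag{7}
$$

The superscript denotes the second column, and the constraint determines the scalar $v_k$.

**The local model.** Let $Y^\circ$ be the $p$-fold primitive of $\ell_Y\dot B$ that vanishes at $-1,\dots,-p$. Define $W^\circ$ likewise, with $q$ and $\ell_W$. Their backward differences of orders $p$ and $q$ at $k$ form $\xi_k$.

Let $R$ list the derivatives at $0$ of $Y^\circ$, of orders $0,\dots,p-1$, and of $W^\circ$, of orders $0,\dots,q-1$. Let $H$ be the closed span of the coordinates of $\xi_j$, $j<0$. Put

$$
\Pi=\operatorname{Cov}(R\mid H),\qquad \begin{pmatrix}\varphi^Y\\ \varphi^W\end{pmatrix}=\operatorname{Cov}(R,\varepsilon_0).
$$

The function $\operatorname{Cov}(W^\circ(t),\varepsilon_0)$ vanishes at negative integers. On $t\ge0$ it is the polynomial of degree less than $q$ whose derivatives at $0$ are the rows of $\varphi^W$. The same holds for $Y^\circ$. Let $A_n$ be the $n\times n$ upper triangular matrix with entries $1/(j-i)!$, and let $\iota=(1,0,\dots,0)$. Then

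$$
\iota(I-zA_p)^{-1}\varphi^Y=\frac{(C_{11}(z),C_{12}(z))}{(1-z)^p},\qquad \iota(I-zA_q)^{-1}\varphi^W=\frac{(C_{21}(z),C_{22}(z))}{(1-z)^q}. \tag{8}
$$

In particular, the last rows of $\varphi^Y$ and $\varphi^W$ form $C(1)=\Lambda U$.

**Lemma 1.** *Let $\varphi^Y_k$ have rows $c_YF^iK_k/(\nu_Yh^{p-1-i})$ for $0\le i<p$. Let $\varphi^W_k$ have rows $c_WF^jK_k/(\nu_Wh^{q-1-j})$ for $0\le j<q$. These matrices are bounded and converge jointly to $\varphi^Y$ and $\varphi^W$. Also, $\iota\varphi_k^{W(2)}$ is bounded away from zero.*

*Proof.* Conditional covariances do not depend on $X_0$, so take $X_0=0$. Let $R_k$ have entries $c_YF^iS_k/(\nu_Yh^{p-i-1/2})$ and $c_WF^jS_k/(\nu_Wh^{q-j-1/2})$. Put $\Pi_k=\operatorname{Cov}(R_k\mid\bar X_{k-1})$. The matrices in the lemma form $\operatorname{Cov}(R_k,e_k)$. This is a continuous function of $\Pi_k$ wherever the $2\times2$ block for $X_k$ is nonsingular. We show that $\Pi_k\to\Pi$ jointly.

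On a window of a fixed number $L$ of steps before $t_k$, write

$$
S(t)=e^{F(t-t_{k-L})}S_{k-L}+\int_{t_{k-L}}^te^{F(t-s)}G\,dB_s .
$$

Measure time from $t_k$ in units of $h$, and divide $W$ by $\nu_Wh^{q-1/2}$. By Taylor expansion, the first term contributes a polynomial of degree less than $q$. The second contributes the $q$-fold integral from $-L$ of $\ell_W$ times a standard white noise. The errors are $O(\sqrt h)$ in mean square norm, including for derivatives of order less than $q$. The same holds for $Y$.

Conditioning additionally on $S_{k-L}$ gives a lower bound for $\Pi_k$. It converges to

$$
\Pi_L^-=\operatorname{Cov}(R\mid H_L),
$$

where $H_L$ is spanned by $H$ and the increments of $B$ before $-L$.

For an upper bound, subtract from $R_k$ the derivatives of the polynomials interpolating the previous $p$ values of $Y$ and $q$ values of $W$. Then condition only on the previous $L$ backward differences of orders $p$ and $q$. The polynomial terms cancel, so this bound converges to

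$$
\Pi_L^+=\operatorname{Cov}(R\mid\xi_{-L},\dots,\xi_{-1}).
$$

In both limits the finitely many conditioning samples have nonsingular covariance, so the convergence is justified. The upper bound for one $L$, together with $S_0=0$ for small $k$, shows that $\Pi_k$ is bounded. Conditioning on $S_{k-1}$ shows that the block for $X_k$ is uniformly positive definite.

Clearly $\Pi_L^+\to\Pi$. To obtain $\Pi_L^-\to\Pi$, it suffices to prove that $\bigcap_LH_L=H$. Identify Wiener integrals with their kernels. Every element of the intersection vanishes on $(-1,\infty)$.

If $|\rho|<1$, such an element is $f_1\ell_Y+f_2\ell_W$, where $f_1,f_2$ are square-integrable splines of orders $p,q$ with simple integer knots. It lies in $H$ by (S1).

If $|\rho|=1$, it is $f\ell_Y$, where $f$ is a square-integrable spline of order $n=\max(p,q)$ with double integer knots. By (S1) we may take $f$ to be a B-spline. Its Wiener integral $Z_0$ is a divided difference of the smoother process, so it is a finite combination of that process and its first derivative at negative integers. Let $Z_i$, $i\le0$, be its integer translates. Their $n$th differences lie in $H$. If a centered, stationary, finitely dependent sequence has its first differences in $H$ for $i\le0$, then its terms lie in $H$ too, since $Z_i-Z_{i-r}\to Z_i$ weakly as $r\to\infty$. Applying this $n$ times gives $Z_0\in H$. ∎

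**Lemma 2.** $h\sum_k|K_k-GU|\to0$ *and* $\sqrt h\max_k|K_k|\to0$.

*Proof.* Take $X_0=0$ and let $P_k=\operatorname{Cov}(S_k\mid\bar X_k)$. Then $P_0=0$ and $cP_k=0$. By time homogeneity, $P_{k-1}=\operatorname{Cov}(S_k\mid S_1,\bar X_k)\le P_k$.

*Step 1: $P_k=O(h^\gamma)$ with $\gamma=1/(2d)$.* Riemann sums recover $\int_0^{t_j}N=X_j+\beta\int_0^{t_j}X$ from $\bar X_j$ with error $O(\sqrt h)$ in mean square norm. Each hidden coordinate of $S$ is a derivative of this integral, of some order $i\le d-2$, and is $\tfrac12$-Hölder in that norm. A backward difference quotient with step $\delta$, a multiple of $h$, estimates it with error $O(\delta^{1/2}+h^{1/2}\delta^{-i})$. If $t_k<i\delta$, the coordinate is itself $O(\delta^{1/2})$. Take $\delta\asymp h^\gamma$.

*Step 2: the limit up to a reflection.* The covariance recursion is

$$
hK_kK_k^\top=\Phi P_{k-1}\Phi^\top+Q-P_k. \tag{9}
$$

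Hence

$$
K_kK_k^\top=GG^\top-(P_k-P_{k-1})/h+O(h^\gamma). \tag{10}
$$

Since $P_k\ge P_{k-1}$, the matrices $K_k$ are bounded and $K_k=GU_k+O(h^{\gamma/2})$, where $U_k=(G^\top G)^{-1}G^\top K_k$. Summing (10) gives $h\sum_k|U_kU_k^\top-I|=O(h^\gamma)$. The last rows in Lemma 1 give $\Lambda U_k\to\Lambda U$ jointly.

If $|\rho|<1$, then $\Lambda$ is invertible and we are done. If $|\rho|=1$, the equation $\Lambda U'=\Lambda U$ has two orthogonal solutions, namely $U$ and a reflection. It remains to show that $\det U_k\le-\tfrac12$ for only $o(J)$ indices.

*Step 3: excluding the reflection.* Take such an index $k\ge2$, and put $s=(\log h)^2$. Consider

$$
z\mapsto\det\{h\,c(I-z\Phi)^{-1}K_k\},\qquad 0\le z\le e^{-sh}.
$$

This function is continuous, and it is positive at $0$. At the right endpoint, $h(I-z\Phi)^{-1}=(s-F)^{-1}+O(h)$. By (3), its value there is

$$
\sigma_1\sigma_2s^{-d}(1+o(1))\det U_k+O(h^{\gamma/2})<0 .
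$$

So there are $z\in(0,e^{-sh})$ and a row vector $\pi\ne0$ such that $x=\pi c(I-z\Phi)^{-1}$ satisfies $xK_k=0$. We have $x\Phi=(x-\pi c)/z$ and $cP_{k-1}=0$. Therefore (9) gives

$$
xP_kx^\top=z^{-2}xP_{k-1}x^\top+xQx^\top>e^{2sh}\,xP_{k-1}x^\top. \tag{11}
$$

Let $P_k'$ be the block of $P_k$ for the hidden coordinates. The sequence $\log\det P_k'$ is nondecreasing, and by (11) it rises by at least $2sh$ at each index under consideration.

Now $\det P_1'=\det Q/\det(cQc^\top)$ is bounded below by a power of $h$, because $\det Q$ is analytic in $h$ and not identically zero. With Step 1, the total rise is $O(|\log h|)$. The number of such indices is thus $O(|\log h|/(sh))=o(J)$. ∎

### Theorem 1

We use the following consequence of the matrix determinant lemma. For a square matrix $A$, a column $\kappa$ and a row $g$ with $g\kappa\ne0$,

$$
\det\Big\{I-z\Big(I-\frac{\kappa g}{g\kappa}\Big)A\Big\}=\det(I-zA)\,\frac{g(I-zA)^{-1}\kappa}{g\kappa}. \tag{12}
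$$

*Proof of (a).* Define $x_k\in\mathbb R^q$ by

$$
x_k^j=\frac{c_WF^jm_k-w^{(j)}(t_k)}{\nu_Wh^{q-j}},\qquad 0\le j<q .
$$

Since $q\le b+1$, admissibility gives $x_0=0$. Put $\kappa_k=\varphi_k^{W(2)}$. Taylor expansion of (7) gives

$$
x_k=A_qx_{k-1}+\kappa_kv_k+r_k,\qquad |r_k|\lesssim|m_{k-1}|+\|w^{(q)}\|_\infty .
$$

The constraint $\iota x_k=0$ yields

$$
v_k=-\frac{\iota(A_qx_{k-1}+r_k)}{\iota\kappa_k},\qquad x_k=\Big(I-\frac{\kappa_k\iota}{\iota\kappa_k}\Big)(A_qx_{k-1}+r_k).
$$

By Lemma 1, the matrices multiplying $x_{k-1}$ are bounded and converge jointly to a matrix $M$. By (8) and (12), $\det(I-zM)=D(z)/D(0)$, so $M$ has spectral radius less than one. In a suitable norm, these matrices are therefore uniform contractions beyond a fixed index. It follows that

$$
|v_k|\lesssim\mu_{k-1},\qquad \mu_k:=\|w^{(q)}\|_\infty+\max_{j\le k}|m_j| .
$$

By (7), $\mu_k\le\{1+O(h)(1+|K_k|)\}\mu_{k-1}$. Lemma 2 then shows that $m_k$ and $v_k$ are bounded.

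Along a subsequence of any sequence of grids, the step functions with values $v_k$ converge weak-* to some $v\in L^\infty$. By (7) and Lemma 2, the $m_k$ then converge uniformly to a solution of

$$
\dot m=Fm+Guv,\qquad c_Wm=w,\qquad m(0)=m_0 .
$$

This is system (5). Differentiating the constraint $q$ times gives $w^{(q)}=c_WF^qm+\nu_WD(1)v$ almost everywhere. Since $D(1)\ne0$, this determines $v$ from $m$, and $m$ solves a linear initial value problem. The solution is thus unique, and $\tau_J(w)\to y(T)$.

The bias is $\sigma_1u_1\int_0^T\psi(T-t)v(t)\,dt$, where $\psi$ has Laplace transform $1/\{(s+\beta_{11})\alpha_1(s)\}$. It vanishes if $u_1=0$. Every $v\in C_c^\infty(0,T)$ arises from an admissible contrast: solve $\dot m=Fm+Guv$ with $m(0)=0$, and set $w=c_Wm$. As $\psi$ is analytic and nonzero, the bias is a nonzero functional if $u_1\ne0$. ∎

*Proof of (b).* Here $q\ge2$, so $b\ge1$ and $w(0)=0$. Write $\tau_J=\sum_{k\ge1}\omega_{J,k}w(t_k)$, and put $\omega_J=\max_k|\omega_{J,k}|$ and $\lambda=1/|z_0|$. We first show that $\omega_J^{1/J}\to\lambda$.

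Stack three blocks into one vector,

$$
\mathsf z_k=\Big(\Big\{\frac{c_YF^im_k}{\nu_Yh^{p-i}}\Big\}_{i<p},\ \Big\{\frac{c_WF^jm_k}{\nu_Wh^{q-j}}\Big\}_{j<q},\ \frac{m_k}{\sqrt h}\Big).
$$

By (7) and the two lemmas, $\mathsf z_k=\mathcal A_h\mathsf z_{k-1}+\mathcal B_kv_k$. The coefficients are bounded, with joint limits

$$
\mathcal A=\operatorname{diag}(A_p,A_q,I),\qquad \mathcal B=(\varphi^{Y(2)},\varphi^{W(2)},0).
$$

Let $f$ and $g$ select the first entries of the first and second blocks. Then $\tau_J=\nu_Yh^pf\mathsf z_J$, and $g\mathsf z_k=\tilde w_k:=w(t_k)/(\nu_Wh^q)$. Eliminating $v_k$ gives

$$
\mathsf z_k=\mathcal M_k\mathsf z_{k-1}+\mathcal N_k\tilde w_k .
$$

These coefficients are also bounded, with joint limits $\mathcal N=\mathcal B/(g\mathcal B)$ and $\mathcal M=(I-\mathcal Ng)\mathcal A$. By (8) and (12),

$$
\det(I-z\mathcal M)=(1-z)^{p+d}\frac{D(z)}{D(0)},\qquad f(I-z\mathcal M)^{-1}\mathcal N=(1-z)^{q-p}\frac{C_{12}(z)}{D(z)} .
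$$

So $\mathcal M$ has spectral radius $\lambda$, which gives $\limsup\omega_J^{1/J}\le\lambda$.

Let $E$ be the real spectral subspace of $\mathcal M$ for the eigenvalues of modulus $\lambda$, and let $E'$ be the complementary one. We need two facts.

- The functional $f$ does not vanish on $E$. Indeed, $\det C(z_0)\ne0$ forces $C_{12}(z_0)\ne0$, so $f(I-z\mathcal M)^{-1}\mathcal N$ has a pole at $z_0$.
- The space $E$ lies in $\operatorname{span}\{\mathcal M^i\mathcal N:i\ge0\}$. Indeed, on the quotient by this span $\mathcal M$ acts as $\mathcal A$, whose only eigenvalue is $1$.

Fix a small $\epsilon>0$. Choose norms in which $\mathcal M$ expands $E$ by at least $\lambda-\epsilon$ and has norm below $\lambda-2\epsilon$ on $E'$. Fix $x_*\in E$ with $fx_*=1$. Fix $\delta>0$ such that $|fx'|\le\frac12$ whenever $x'\in E'$ and $|x'|\le\delta|x_*|$. For $k$ beyond a fixed $k_0$ and small $h$, the matrix $\mathcal M_k$ preserves the cone

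$$
\{x+x':\ x\in E,\ x'\in E',\ |x'|\le\delta|x|\}
$$

and expands the $E$-component of its elements by at least $\lambda-2\epsilon$.

For $x\in E$, choose inputs $\tilde w_k$, linear in $x$, that steer the limiting system from $0$ to $x$ in a fixed number of steps just after $k_0$. Set all other inputs to zero. If $k_0$ is large and $h$ small, the actual system arrives in the cone, with $E$-component of norm at least $|x|/2$.

The linear map from $x$ to the $E$-component of $\mathsf z_J$ therefore expands by at least a constant times $(\lambda-2\epsilon)^J$. In particular it is onto $E$. Choose $x$ with image $x_*$. Then $|f\mathsf z_J|\ge\frac12$, while the inputs are $O((\lambda-2\epsilon)^{-J})$. This proves that $\omega_J^{1/J}\to\lambda$.

Finally, $\tau_J(V)$ is a Wiener integral, with some standard deviation $\varsigma_J$. For $1\le k\le J$, take a smooth bump equal to one at $t_k$ and supported within distance $h/2$ of it. Its derivative of order $b+2$ has $L^2$ norm $O(h^{-b-2})$. The Cauchy–Schwarz inequality gives $|\omega_{J,k}|\lesssim h^{-b-2}\varsigma_J$.

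For any $\epsilon>0$, the bound on a Gaussian density gives $\Pr\{|\tau_J(w+\epsilon V)|\le\epsilon\varsigma_JJ^{-2}\}\le J^{-2}$. Also $|\tau_J(w+\epsilon V)|\le J\omega_J\|w+\epsilon V\|_\infty$. The Borel–Cantelli lemma completes the proof. ∎

### Theorem 2

**Lemma 3.** *If $|\rho|=1$ and $n=\max(p,q)\ge3$, then $D$ has a zero in $|z|<1$, and $u_1\ne0$.*

*Proof.* Changing the sign of $\rho$ only changes the signs of $C_{12}$ and $C_{21}$, so take $\rho=1$. Modulo $H_L$, the two local processes are $\Omega$ and $\Omega'$, where $\Omega$ is an $n$-fold integral of white noise from $-L$.

List $-L$ a total of $n$ times and every larger integer twice. Index these nodes so that $s_{-1}=s_0=-1$, $s_1=s_2=0$ and $s_3=s_4=1$. The divided differences $Z_j=\Omega[s_{j-n},\dots,s_j]$ are Wiener integrals of positive multiples of consecutive B-splines. Those with $j\le0$ span the past samples.

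By (S2), the covariance matrix of the $Z_j$ is totally nonnegative. So is $\Gamma=(\operatorname{Cov}(Z_i,Z_j\mid Z_l,\,l\le0))_{i,j\ge1}$, whose minors are ratios of minors of that matrix. Since $\Pi_L^-\to\Pi$, we may let $L\to\infty$. The limit, still written $\Gamma$, is totally nonnegative, and its leading $2\times2$ block is nonsingular.

For either coordinate $\varepsilon$ of the innovation at $0$, let $\chi(t)$ be the limiting covariance of $\Omega(t)$ with $\varepsilon$. It has double zeros at the negative integers and is a polynomial of degree less than $n$ on $t\ge0$. For $j\ge1$, the numbers $\chi_j=\chi[s_{j-n},\dots,s_j]$ form a combination of the first two columns of $\Gamma$. Let $\Delta_{ij}\ge0$ be the minor of these columns in rows $i<j$. Then

$$
\Delta_{12}\chi_j=\Delta_{1j}\chi_2-\Delta_{2j}\chi_1\quad(j\ge3),\qquad \Delta_{12}>0. \tag{13}
$$

Let $\chi_{\rm top}$ be the coefficient of $t^{n-1}$ in $\chi$ on $t\ge0$. The recurrence for divided differences gives, for $i\ge0$,

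$$
\chi_{\rm top}=\chi[s_{i-n+1},\dots,s_i]+\sum_{j>i}(s_j-s_{j-n})\chi_j, \tag{14}
$$

where only finitely many terms are nonzero.

*Case 1: $q=n$.* The treatment is $\Omega$ and the outcome is $\Omega'$. For the second innovation, $\chi(0)=D(0)>0$ and $\chi'(0)=0$. Thus $\chi_1>0$.

Let $\varpi$ be the monic polynomial whose zeros are the last $r\ge1$ negative nodes. The divided difference of $\chi$ on these nodes and $0,0$ is $(\chi/\varpi)'(0)<0$. Taking $r=n-1$ gives $\chi_2<0$, so (13) gives $\chi_j\le0$ for $j\ge3$. Taking $r=n-2\ge1$, and $i=2$ in (14), gives $\chi_{\rm top}<0$.

By (8), $D(1)=(n-1)!\,\chi_{\rm top}<0<D(0)$. So $D$ has a zero in $(0,1)$. The rows of $C(1)$ are equal, so $u_1=D(1)\ne0$ by (4).

*Case 2: $p=n$.* The outcome is $\Omega$, the treatment is $\Omega'$, and $q=n-1$. For the first innovation, $\chi_j$ equals $\Gamma_{j1}$ times a positive constant. Then (14) with $i=0$ gives $\chi_{\rm top}>0$, and so $u_1=-C_{21}(1)\ne0$.

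For the second innovation, $\chi(0)=0$, and we rescale so that $\chi'(0)=1$. Then $\chi_1=0<\chi_2$, and (13) gives $\chi_j\ge0$ for all $j$. By (8), there are complex numbers $\lambda_i$ with

$$
\frac{D(z)}{D(0)}=(1-z)^q\sum_{k\ge0}\chi'(k)z^k=\prod_{i=1}^{q-1}(1+\lambda_iz),\qquad \sum_i\lambda_i=\chi'(1)-q .
$$

It suffices to prove that $\chi'(1)>2q-1$, since then some $|\lambda_i|>1$.

The polynomial $\psi(t)=t\prod_{i=1}^{q-1}(1+t/\lceil i/2\rceil)$ has degree $n-1$ and interpolates $\chi$ at $s_{3-n},\dots,s_2$. So $\chi-\psi$ vanishes on these $n$ nodes, and its next two divided differences of order $n$ are $\chi_3,\chi_4\ge0$. By the recurrence, all its consecutive divided differences of order at most $n$ ending at $s_3$ or $s_4$ are nonnegative. In particular $\chi'(1)\ge\psi'(1)$.

Now $\psi(1)\ge\prod_{i<q}(1+1/i)=q$. If $q\ge3$, then $\psi'(1)/\psi(1)\ge1+\frac12+\frac12$, so $\chi'(1)\ge2q$. The case $q=2$ is covered by the following calculation.

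*Explicit values for $n=3$.* Let $P$ be the conditional variance of $\Omega''(-1)$ given the past samples. The prediction covariance of $(\Omega,\Omega',\Omega'')(0)$ is

$$
P\begin{pmatrix}1/4&1/2&1/2\\1/2&1&1\\1/2&1&1\end{pmatrix}+\begin{pmatrix}1/20&1/8&1/6\\1/8&1/3&1/2\\1/6&1/2&1\end{pmatrix}.
$$

Conditioning on the first two entries and using stationarity gives $P=(1+9P)/(9+72P)$, so $P=1/\sqrt{72}$. The regression coefficients of $\Omega''$ on $\Omega$ and $\Omega'$ are, respectively,

$$
-\frac{20(1+6P)}{3(1+8P)}=-10(2-\sqrt2),\qquad \frac{4(1+7P)}{1+8P}=8-3\sqrt2 .
$$

In Case 1, $\chi(t)\propto1-5(2-\sqrt2)t^2$. In Case 2, $\chi'(t)=1+(8-3\sqrt2)t$. In the two cases, (8) gives

$$
D(z)\propto(1-z)^2-5(2-\sqrt2)z(1+z),\qquad D(z)\propto1+(7-3\sqrt2)z. \tag{15}
$$

The second polynomial has its zero inside the unit disc, as required. ∎

*Proof of Theorem 2(i).* If $\rho=0$, the coordinates of $\xi$ are independent, so $C$ is diagonal and $U=I$. On the unit circle, $|D(e^{i\theta})|^2=\sum_{j\in\mathbb Z}|\hat M_q(\theta+2\pi j)|^2>0$. Theorem 1(a) applies.

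It remains to treat $a=0$ and $b\ge1$. Here $D$ may vanish on the circle, so we argue directly. Let $y$ solve $\dot y=-\beta_{11}y-\beta_{12}w$ with $y(0)=0$, so that $y(T)=\tau(w)$. Put $\delta_k=c_Ym_k-y(t_k)$ and $\delta_k^*=\max_{j\le k}|\delta_j|$. By admissibility, the path $(y,w)$ is produced from $S_0=0$ by a bounded control in place of $\dot B$.

Interpolate $\delta_0,\dots,\delta_k$ by a continuous function $\delta$ such that $e^{\beta_{22}t}\delta(t)$ is quadratic with integral zero on each grid interval. Then $|\delta|\lesssim\delta_k^*$ and $|\dot\delta|\lesssim\delta_k^*/h$. The solution of $\dot\eta=-\beta_{21}\delta-\beta_{22}\eta$ with $\eta(0)=0$ vanishes at every grid point. The path $(\delta,\eta)$ is produced by the control $((\dot\delta+\beta_{11}\delta+\beta_{12}\eta)/\sigma_1,\,0)$.

Adding the two paths shows that $cm_0,\dots,cm_k$ are the samples of a path whose control has $L^2$ norm $O(1+\delta_k^*/h)$. By (7), $m_k$ is the Kalman filter evaluated on these samples. As a Wiener integral, the filter has a kernel of squared norm at most $\operatorname{tr}\operatorname{Cov}(S_k\mid X_0)=O(1)$. The Cauchy–Schwarz inequality gives $|m_k|\lesssim1+\delta_k^*/h$.

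Since $a=0$ and $c_YK_{k+1}^{(2)}=0$,

$$
c_Ym_{k+1}=c_Y\Phi m_k=c_Ym_k-h\{\beta_{11}c_Ym_k+\beta_{12}w(t_k)\}+O(h^2|m_k|).
$$

Therefore $\delta_{k+1}^*\le(1+O(h))\delta_k^*+O(h^2)$, and $\delta_J=O(h)$. ∎

*Proof of (ii).* Here $(p,q)=(2,1)$, so the second row of $C$ is a constant unit vector and $D>0$. Theorem 1(a) applies, and it remains to find $u$.

Let $P=\operatorname{Var}(\dot Y^\circ(-1)\mid H)$. The prediction covariance of $(Y^\circ,\dot Y^\circ,W^\circ)(0)$ is

$$
\begin{pmatrix}P+1/3&P+1/2&\rho/2\\P+1/2&P+1&\rho\\ \rho/2&\rho&1\end{pmatrix}.
$$

By stationarity, the variance of the second entry given the other two is $P$. This reads $(P+\bar\rho^2/2)^2=\bar\rho^2(P+1/12+\bar\rho^2/4)$, so $P=\bar\rho/\sqrt{12}$. Consequently,

$$
(C_{21},C_{22})=\frac{(\rho/2,\ 1/\sqrt{12}+\bar\rho/2)}{\sqrt{P+1/3}},\qquad \frac{u_1}{u_2}=-\frac{C_{21}}{C_{22}}=-\frac{\sqrt3\,\rho}{1+\sqrt3\,\bar\rho}\ne0 .
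$$

Since $n_2=\sigma_2u_2v$, eliminating $v$ from (5) gives (6). ∎

*Proof of (iii).* Here $|\rho|=1$ and $n=\min(a,b)+2\ge3$. Apply Lemma 3 and Theorem 1(b). The two rates follow from (15). ∎

*Proof of (iv).* Fix $(p,q)$ and let $\rho$ vary. For $|\rho|<1$, the spectral density of $\xi$ is at least $1-|\rho|$ times its value at $\rho=0$, so it is uniformly positive definite. The covariance operator of the past is thus invertible and affine in $\rho$. It follows that the coefficients of $C$ are real analytic on $(-1,1)$.

They are also continuous at $\pm1$. Indeed, they are bounded, and any limit point factors the limiting spectral density. Its determinant is not identically zero, so by Hurwitz's theorem it has no zero in the open disc. It is therefore the Wold factor.

By Lemma 3 and continuity, there is $\rho_2\in(0,1)$ such that $D$ has a zero in the open disc whenever $|\rho|>\rho_2$. By the same lemma and (4), $u_1$ is an analytic function of $\rho$ that is not identically zero.

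A zero of $D$ on the unit circle is a common zero of $D(z)$ and $z^{q-1}D(1/z)$. Their resultant, taken with formal degree $q-1$, is analytic in $\rho$. It is nonzero at $\rho=0$, where $D$ has no zero in the closed disc.

Let $\mathcal E$ be the finite set of zeros in $[-\rho_2,\rho_2]$ of this resultant or of $u_1$. Outside $\mathcal E$, Theorem 1 gives bias or explosion. For small $\rho\ne0$, the polynomial $D$ has no zero in the closed disc and $u_1\ne0$. This gives $\rho_1$. ∎

### Corollaries 1 and 2

For Corollary 1, sufficiency is Theorem 2(i). If $a\ge1$ and $a\ne b$, the table in Section 3.2 shows that $\beta$ can be chosen so that (ii), (iii) or (iv) gives bias or explosion.

In Corollary 2(a), $\rho=\operatorname{sgn}\tau$. If $\tau=0$, apply Theorem 2(i). Otherwise (6) becomes $\dot y=\tau+n$ and $\ddot n=-\sqrt3\operatorname{sgn}\tau$, so $y(1)=\tau-\sqrt3\operatorname{sgn}(\tau)/6$. Part (b) is a case of Theorem 2(iii). ∎

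### Remark 3

Now $m_k=0$ for $t_k\le t_*$, so only later indices matter. For these, Lemma 1 and Step 1 of Lemma 2 use only that $S$ is Gaussian with bounded second moments.

Stationarity gives $P_k\le P_{k-1}$, so $\sum_k|P_k-P_{k-1}|=O(h^\gamma)$ over these indices. By (10), $h\sum_k|K_k|^2$ is bounded and $\sqrt h\max_k|K_k|\to0$. For all but $o(J)$ of them, $|P_k-P_{k-1}|\le h^{1+\gamma/2}$. There $K_k=GU_k+O(h^{\gamma/4})$ and $U_kU_k^\top\to I$, and $\det U_k\le-\frac12$ is impossible because (11) would contradict $P_k\le P_{k-1}$. The remaining indices contribute $o(1)$ to $h\sum_k|K_k-GU|$ by the Cauchy–Schwarz inequality. So Lemma 2 holds.

The other proofs need two changes. In Theorem 1(b), the steering inputs are placed just after $t_*+h$. In Theorem 2(i), the squared norm of the filter kernel is bounded by $\mathbb E|S_k|^2$. ∎
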